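# Bayesian Quickest Detection of Propagating Spatial Events with Uncertain Sensor Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Halme, Nitzan and Koivunen for detecting a radially propagating event requires the sensor locations. We determine how far this requirement can be relaxed. The sensors form a Poisson network in the plane, stay in place for $\tau$ time slots, and report their positions with Gaussian errors of scale $\sigma$. All exposed sensors share one post-change density, whose log-likelihood ratio has mean $D$ and an exponential moment. Let $\alpha\to0$ be the false alarm bound, $\rho$ the event rate, and $L=\log(1/\alpha\rho)$. We assume that $\sigma$ and the number of possible origins are at most $e^{o(L)}$.

With exact locations the optimal average detection delay is $n_0\asymp L^{1/3}$. We show that the cost of location errors is governed by the critical dwell time $\tau_c=D^{-1}\log(1+\sigma^2/L^{2/3})$. If $\tau\to\infty$ and $\limsup\tau_c/\tau<1$, the optimal delay is asymptotic to $\tau_c+n_0(1-\tau_c/\tau)^{-1/3}$. For rare events and $\sigma$ polynomial in $L$, the delay exponent exceeds $1/3$ when $\tau$ is a fraction of $\tau_c$ and $\sigma$ is polynomially larger than $n_0$. We find this exponent exactly. Stationary sensors lose nothing to first order if and only if $\log(1+\sigma)=o(L^{1/3})$. For sensors relocated in every slot, the condition is $\sigma=o(L^{1/3})$. Finally, we give an example in which the original procedure, run on the reported positions, is exponentially slower than the optimum.

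## I. Introduction

In quickest detection, an alarm must be raised soon after a change in the observations while false alarms are kept rare. When the change spreads through space, its geometry tells the fusion center (FC) which sensors to combine. In networks of phones, drones or inexpensive scattered devices, that geometry is often inaccurate. Positions may be poorly surveyed, or perturbed on purpose to protect privacy.

Several works treat propagating changes with known geometry. Markov propagation along an array was studied in [2], and an unknown propagation order in [3]. Halme, Nitzan and Koivunen [1] considered a disk that expands from an unknown origin over arbitrarily placed, possibly mobile sensors. Their radial propagation (RP) procedure thresholds the posterior probability of a change. They proved it first-order optimal for a deterministic front in a bounded domain. They also noted that location uncertainty could be averaged out in the Bayesian model, but their analysis assumes reliable point estimates.

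General asymptotic theories [4]–[6] express the optimal delay through the growth of the log-likelihood ratio in a fixed model. In particular, [6] obtains the inverse of a nonlinear information function. An expanding disk gives cubic growth, so the cube-root delay for exact locations is expected from that work, and we use it only as a benchmark. Fixed-sample detection of growing clusters at known locations is studied in [7].

Location errors hide the exposed sensors among unexposed ones. The closest theory is therefore that of sparse multi-stream detection. Mixture likelihoods were used for this purpose in [8]. Chan [9] found the optimal delay for a simultaneous Gaussian mean shift in a sparse set of streams, including a regime in which the delay is logarithmic in the number of streams. Variance changes were added in [10]. These results build on sparse mixture detection [11]–[13], and they concern a fixed affected set of permanent streams. The effect of Gaussian displacement on outbreak detection was examined experimentally in [14]. We know of no earlier delay bounds for a propagating event with inaccurate sensor locations.

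In this paper, we keep the prior and the random front of [1], and let the event expand over a Poisson network in the whole plane. Location errors are Gaussian and there is no path loss. A dwell time $\tau$ connects the two configurations simulated in [1]: sensors redrawn in every slot, and stationary sensors. Under the assumptions of Section II, the contributions are as follows.

- We prove a lower bound on the average detection delay (ADD) of every procedure, and show that a location-averaged threshold rule attains it to first order. The result allows any dwell time and a random front. It requires that the prior alone contribute negligibly to detection (Theorem 3).
- We identify the critical dwell time and obtain the optimal delay above it, with its constant (Theorem 4).
- For rare events and polynomially large errors, we obtain the exact delay exponent on both sides of the critical dwell time (Theorem 5). For relocation in every slot, we determine which errors are harmless (Proposition 6).
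- For a deterministic front and $\log(M\sigma)=o(L^{2/3})$, where $M$ is the number of origins, we show that the RP procedure with point estimates has delay at least of order $\sigma$ (Proposition 7). With stationary sensors, the optimal delay grows only as $\log\sigma$.

Section II gives the model and Section III the general bound. Section IV evaluates the bound, Section V treats point estimates, and Section VI gives a Gaussian example. Section VII concludes. The longer proofs are in the appendices.

### Notation

We write $x^+=\max(x,0)$, and $a\sim b$ if $a/b\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed model parameters and on fixed auxiliary quantities such as $\varepsilon$, but not on $\alpha,\rho,M,\sigma,\tau$ or $n$.

## II. Model and problem formulation

The event starts at time $t$, where $\mathbb P(t=k)=\rho(1-\rho)^k$ for $k\ge0$ and $0<\rho\le1/2$. Its origin $O$ is uniform on a set $\mathcal O\subset\mathbb R^2$ of $M$ points. Its radius is $R_n=0$ for $n<t$, and $R_t=1$. In each later slot the radius grows by one with probability $v\in(0,1]$ and is otherwise unchanged. The start time, the origin and the increments are independent. This is the model of [1], with $v$ in place of $\rho_1$ and no maximal radius.

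A *visit* is the stay of one sensor at one position. For a dwell time $\tau\in\mathbb N$, an independent planar Poisson process of visits, with intensity $\lambda/\tau$, starts at every integer time. Each visit is active for $\tau$ consecutive slots. For $\tau=\infty$ there is one Poisson process of intensity $\lambda$, which is always active. In all cases the active sensors have intensity $\lambda$.

A visit at position $a$ has one reported position $y=a+\sigma\xi$. The errors $\xi$ are independent standard Gaussian vectors in $\mathbb R^2$. In slot $n$, an active visit draws an observation from $f_1$ if $\|a-O\|<R_n$, in which case we call it *exposed*. Otherwise it draws from $f_0$. Observations are conditionally independent.

The FC knows all reports and activity intervals. It receives the observations causally, labeled by visit. For a possibly randomized stopping time $T$, let
$$
\mathrm{ADD}(T)=\mathbb E(T-t)^+,\qquad \mathrm{PFA}(T)=\mathbb P(T<t),\qquad
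\mathrm{ADD}^*=\inf_{\mathrm{PFA}(T)\le\alpha}\mathrm{ADD}(T).
$$
The law with no event is denoted by $\mathbb P_\infty$.

The densities $f_0$ and $f_1$ are distinct and mutually absolutely continuous. Let $P_i$ and $E_i$ refer to i.i.d. sampling from $f_i$, and put
$$
Z=\log(f_1/f_0),\qquad \psi(s)=\log E_1e^{sZ},\qquad D=E_1Z .
$$
We assume $\psi(s_0)<\infty$ for some $s_0\in(0,1]$. Then $0<D<\infty$, and $\psi(s)/s$ decreases to $D$ as $s\downarrow0$. We write $S_m$ for a sum of $m$ i.i.d. copies of $Z$.

All limits are taken as $\alpha\to0$, with $\lambda,v,f_0,f_1$ fixed. The parameters $\rho,M,\sigma,\tau$ may vary with $\alpha$. Throughout, we set $L=\log(1/\alpha\rho)$ and assume
$$
\log M+\log(1+\sigma)=o(L). \tag{1}
$$

## III. Optimal detection under location uncertainty

### A. Likelihood ratio computation

Consider a window of slots numbered $1,\dots,n$ and an event centered at $0$. A *profile* is a nondecreasing sequence of radii $r=(r_1,\dots,r_n)$. Let $\mathbb P_r$ be the corresponding law of the window.

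The *record* of a visit consists of its report $y$, its set $J$ of active slots in the window, and its data $(x_j)_{j\in J}$. By the marking theorem [15], the records form a Poisson process. Given the reports, the true positions are independent and distributed as $y+\sigma\xi$. Hence, if $\mu$ is the intensity of the records under $\mathbb P_\infty$, their intensity under $\mathbb P_r$ is $\ell_r\mu$, where
$$
\ell_r(y,J,x)=\mathbb E_\xi\exp\Big(\sum_{j\in J}Z(x_j)\,\mathbf 1\{\|y+\sigma\xi\|<r_j\}\Big). \tag{2}
$$

The integral $\int|\ell_r-1|\,d\mu$ is at most twice the expected number of exposed visits, and $\int(\ell_r-1)\,d\mu=0$. The product $\Lambda_r$ of $\ell_r$ over all records therefore converges, and it equals $d\mathbb P_r/d\mathbb P_\infty$. With $\varphi(x)=x\log x-x+1$, Campbell's formulas [15] give
$$
K[r]:=\mathbb E_r\log\Lambda_r=\int\varphi(\ell_r)\,d\mu,\qquad
\operatorname{Var}_r(\log\Lambda_r)=\int\ell_r\log^2\ell_r\,d\mu. \tag{3}
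$$

We call the profile $r_j=vj$ the *cone*, and write $K(n)$ for its divergence. Let $m$ be the number of window slots in which a visit is active and exposed. Let $\langle F(m)\rangle$ denote the expected sum of $F(m)$ over visits with $m\ge1$. For the cone and an integer $k\ge0$,
$$
V(n,k):=\langle(m-k)^+\rangle=\pi\lambda v^2\,(1-k/\tau)^+\sum_{j=1}^{n-k}j^2. \tag{4}
$$
Indeed, $(m-k)^+$ counts the $j\le n-k$ for which $\|a\|<vj$ and the visit is active throughout $j,\dots,j+k$. Visits active throughout these slots have intensity $\lambda(1-k/\tau)^+$.

Jensen's inequality in (2) gives
$$
K(n)\le D\,V(n,0), \tag{5}
$$
with equality when $\sigma=0$. Define
$$
n_*=\min\{n:K(n)\ge L\},\qquad n_0=\Big(\frac{3L}{\pi\lambda v^2D}\Big)^{1/3}.
$$
With exact locations, $n_*\sim n_0$.

### B. The location-averaged procedure

Let $\Lambda_n^{k,o}$ be the likelihood ratio of the cone centered at $o$ in the window $k,\dots,n$. The location-averaged (LA) procedure is
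$$
T_{\rm LA}=\inf\Big\{n\ge0:\ \frac1M\sum_{o\in\mathcal O}\sum_{k=0}^n\rho(1-\rho)^{k-n-1}\Lambda_n^{k,o}\ge\frac{1-\alpha}{\alpha}\Big\}. \tag{6}
$$
It uses only the mean speed of the front. In (2), the position is averaged once for the whole visit, so evidence accumulates within each visit.

**Proposition 1.** $\mathrm{PFA}(T_{\rm LA})\le\alpha$.

*Proof.* We follow Proposition 2 of [1] and the remark after it. If the front were the cone, the statistic in (6) would be the posterior odds of $\{t\le n\}$. The posterior probability of a false alarm would then be at most $\alpha$ at stopping. For every $T$,
$$
\mathrm{PFA}(T)=\mathbb E_\infty(1-\rho)^{T+1}, \tag{7}
$$
and this does not depend on the law of the front. ∎

### C. Asymptotic optimality

The hidden positions make the observations dependent over time, and the model changes with $\alpha$. The following lemma supplies the regularity that we need, for all $\sigma$ and $\tau$.

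**Lemma 2.**

1. If $r\le r'$ coordinatewise, then $\log\Lambda_r$ is stochastically larger under $\mathbb P_{r'}$ than under $\mathbb P_r$, and $K[r]\le K[r']$.
2. For $n'\ge n$, both $K(n')\ge(n'/n)^2K(n)$ and $K(n')\ge(n'/4n)^3K(n)$.

*Proof.* See Appendix A. ∎

**Theorem 3.** Under the assumptions of Section II, $\mathrm{ADD}(T_{\rm LA})\le(1+o(1))n_*$. If in addition
$$
\rho\,n_*=o(L), \tag{8}
$$
then every procedure with $\mathrm{PFA}\le\alpha$ has delay at least $(1-o(1))n_*$. Thus
$$
\mathrm{ADD}^*\sim\mathrm{ADD}(T_{\rm LA})\sim n_* .
$$

*Proof.* See Appendix B. ∎

Condition (8) excludes the case in which the prior alone supplies a substantial part of the evidence. Lemma 9 below gives $n_*\le C(1+\sigma)\sqrt L$. Hence (8) holds whenever $\rho\sigma=O(1)$ or $\sigma=o(\sqrt L)$.

## IV. The effect of the dwell time

### A. Stationary and slowly relocated sensors

Define the critical dwell time
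$$
\tau_c=\frac1D\log\Big(1+\frac{\sigma^2}{L^{2/3}}\Big).
$$

**Theorem 4.** Under the assumptions of Section II, suppose that $\tau\to\infty$ (or $\tau=\infty$) and $\limsup\tau_c/\tau<1$. Then
$$
\mathrm{ADD}^*\sim\mathrm{ADD}(T_{\rm LA})\sim\tau_c+\frac{n_0}{(1-\tau_c/\tau)^{1/3}} .
$$
In particular, stationary sensors have $\mathrm{ADD}^*\sim n_0+\tau_c$. For them, $\mathrm{ADD}^*\sim n_0$ if and only if $\log(1+\sigma)=o(L^{1/3})$.

*Proof.* See Appendix C. ∎

*Remark.* The formula has a simple reading. Each visit spends its first $\tau_c$ exposed samples on standing out from the other visits that could have been in its place. Only the later samples count toward detection. The event radius at detection is of order $L^{1/3}$ with exact locations, so stationary sensors tolerate errors that are almost exponential in that radius.

### B. Rapidly relocated sensors

The next result shows that $\tau_c$ is a sharp threshold.

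**Theorem 5.** Under the assumptions of Section II, let $\sigma=L^\beta$ with $\beta\ge0$ fixed, $\rho\sigma=O(1)$, and $\tau/\log L\to\eta\in[0,\infty)$. If $\eta=0$, assume also that $-x^{-1}\log P_1(Z>x)$ has a limit $\bar s\in(0,\infty]$ as $x\to\infty$. Put $\mathcal S=\{s\in[0,1]:\psi(s)<\infty\}$. Then
$$
\frac{\log\mathrm{ADD}^*}{\log L}\longrightarrow
\mathcal E(\beta,\eta):=\sup_{s\in\mathcal S}\frac{1+2\beta s-\eta\psi(s)}{3+2s}. \tag{9}
$$
Moreover, $\mathcal E(\beta,\eta)=1/3$ if $\eta D\ge2\beta-2/3$, and $\mathcal E(\beta,\eta)>1/3$ otherwise.

*Proof.* See Appendix D. ∎

For $\beta>1/3$ we have $D\tau_c\sim(2\beta-2/3)\log L$. In this regime, a dwell time of $(1+\varepsilon)\tau_c$ costs a constant factor in delay. A dwell time of $(1-\varepsilon)\tau_c$ costs every procedure a power of $L$.

**Proposition 6.** Under the assumptions of Section II, let $\tau=1$.

1. $\mathrm{ADD}^*\sim n_0$ if and only if $\sigma=o(L^{1/3})$.
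2. If $\sigma/L^{1/3}\to\infty$, $\rho\sigma=O(1)$, and $\chi^2:=e^{\psi(1)}-1$ is finite, then
$$
\mathrm{ADD}^*\sim\Big(\frac{40\,\sigma^2L}{\pi\lambda v^4\chi^2}\Big)^{1/5}.
$$

*Proof.* See Appendix E. ∎

## V. The RP procedure with point estimates

Let $v=1$, as in the asymptotic analysis of [1]. Suppose the reports are treated as exact. The RP procedure $T_{\rm RP}$ is then (6), with $\sigma$ replaced by $0$ in (2). It still has $\mathrm{PFA}\le\alpha$, because $\mathbb P_\infty$ does not depend on $\sigma$. However, it must wait until the event is comparable in size to the location error.

**Proposition 7.** Under the assumptions of Section II, let $v=1$, $\sigma\to\infty$, and $\log(M\sigma)=o(L^{2/3})$. Then, for any dwell time and all sufficiently small $\alpha$,
$$
\mathrm{ADD}(T_{\rm RP})\ge c\,\sigma .
$$

*Proof.* See Appendix F. ∎

For example, fix $\rho$ and $M$, and take stationary sensors with $\sigma=\exp(L^{1/3})$. Theorem 4 and Proposition 7 give
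$$
\mathrm{ADD}(T_{\rm LA})\sim\Big[\Big(\frac{3}{\pi\lambda D}\Big)^{1/3}+\frac2D\Big]L^{1/3},
\qquad \mathrm{ADD}(T_{\rm RP})\ge c\exp(L^{1/3}).
$$
The two procedures use the same data and satisfy the same false alarm constraint.

## VI. Gaussian observation model

The first simulation model of [1] has $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(0,1+\gamma^2)$. Here
$$
D=\tfrac12\big(\gamma^2-\log(1+\gamma^2)\big),\qquad
\psi(s)=-\tfrac s2\log(1+\gamma^2)-\tfrac12\log(1-s\gamma^2)
$$
for $s<\bar s=1/\gamma^2$. For bounded dwell times and $\beta>1/3$, the exponent (9) becomes
$$
\mathcal E(\beta,0)=
\begin{cases}
(1+2\beta)/5, & \gamma^2\le1,\\
(\gamma^2+2\beta)/(3\gamma^2+2), & \gamma^2>1.
\end{cases}
$$
Signal power thus improves the exponent only above 0 dB. This break corresponds to the known transition at variance two in sparse Gaussian mixtures [12].

The table compares configurations for $\gamma^2<1$, $v=1$, fixed $M$, $\rho=\alpha$ and $\sigma=L$. Its entries follow from the results above, with $\chi^2=(1-\gamma^4)^{-1/2}-1$.

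| Sensors | Procedure | Delay |
|---|---|---|
| Stationary | optimal | $\sim n_0$ |
| $\tau\sim2\tau_c$ | optimal | $\sim2^{1/3}n_0$ |
| $\tau=1$ | optimal | $\sim\big(40/(\pi\lambda\chi^2)\big)^{1/5}L^{3/5}$ |
| Any $\tau$ | RP with point estimates | $\ge cL$ |

## VII. Conclusion

In the Poisson model studied here, the location accuracy needed for detection depends on how long the sensors stay in place. Stationary sensors pay an additive delay that is logarithmic in the error. For rare events and polynomially large errors, sensors that leave before a fixed fraction of the critical dwell time pay a polynomial factor, whatever procedure is used. Averaging each visit's likelihood over its position attains these limits.

The results are asymptotic. They do not cover path loss, non-Gaussian location errors or controlled motion. We have also not addressed the computational cost of (6). An efficient recursive rule with the same delay is a topic for future work.

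## Appendix A: Proof of Lemma 2 and auxiliary bounds

**Proof of Lemma 2.** Part 1 uses a stochastic ordering argument familiar from robust detection [16]. The variable $Z$ is stochastically larger under $f_1$ than under $f_0$. Fix the positions and reports, and couple the two models so that every value of $Z$ is at least as large under $r'$ as under $r$. By (2), $\Lambda_r$ is nondecreasing in these values, which proves the ordering. Jensen's inequality gives $\mathbb E_{r'}\log(\Lambda_r/\Lambda_{r'})\le0$. Hence
$$
K[r']\ge\mathbb E_{r'}\log\Lambda_r\ge K[r].
$$

For part 2, write $K[r;\sigma]$ to display the error scale, and let $b\ge1$. The substitution $y\mapsto by$ in (3) gives $K[br;b\sigma]=b^2K[r;\sigma]$. Adding independent Gaussian noise to the reports turns error scale $\sigma$ into $b\sigma$ under both hypotheses. By data processing,
$$
K[br;\sigma]\ge K[br;b\sigma]=b^2K[r;\sigma]. \tag{10}
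$$
The last $n$ slots of a cone of length $n'$ have radii $v(n'-n+j)\ge(n'/n)vj$ for $1\le j\le n$. Discard the other slots, and apply part 1 and (10). This gives the first inequality.

The second inequality follows from the first when $n'<2n$. Otherwise let $b=\lfloor n'/2n\rfloor\ge n'/4n$. Split the slots $bn+1,\dots,2bn$ into $b$ windows of length $n$. All their radii exceed $bvn$, so each window has divergence at least $b^2K(n)$. The reports and activity intervals have the same law under both hypotheses. Given them, the windows are independent under $\mathbb P_\infty$. Divergence from a product law is at least the sum of the marginal divergences, so $K(n')\ge b^3K(n)$. ∎

We will use two bounds for a disk of radius $u>0$:
$$
\begin{aligned}
\mathbb P(\|y+\sigma\xi\|<u)&\le\min(1,u^2/\sigma^2) &&\text{for all }y,\\
\mathbb P(\|y+\sigma\xi\|<u)&\ge c\min(1,u^2/\sigma^2) &&\text{if }\|y\|<\max(u,\sigma).
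\end{aligned} \tag{11}
$$
The first follows from the maximum of the Gaussian density. For the second, the disk contains a disk of radius $\min(u,\sigma)$ that lies within distance $2\sigma$ of $y$. The case $\sigma=0$ is immediate.

From now on, $w=\min(\tau,n)$ and $p_n=\min(1,n^2/\sigma^2)$.

**Lemma 8.** For every profile with $r_j\le j$,
$$
\operatorname{Var}_r(\log\Lambda_r)\le C(w+\log n)(K[r]+1). \tag{12}
$$
For the cone, with $0<s\le1$ and $H=1+\log w+\log(1+\sigma^2/n^2)$,
$$
K(n)\le s^{-1}\big\langle\log\big(1+w\,p_n^s\,e^{m\psi(s)}\big)\big\rangle, \tag{13}
$$
$$
K(n)\ge D\,V(n,\lceil H/D\rceil)-2\pi\lambda n^3/w. \tag{14}
$$

*Proof of (12).* We first show that $x\log^2x\le(2+(\log x)^+)\varphi(x)$. Put $x=e^u$ and subtract the left side from the right. The difference vanishes at $u=0$. Its derivative is $\varphi(e^u)\ge0$ for $u>0$ and $-u^2e^u\le0$ for $u<0$, which proves the claim.

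It follows that, for $B>0$,
$$
x\log^2x\le(2+2B)\varphi(x)+4G(x),\qquad G(x)=x\big((\log x-B)^+\big)^2 .
$$
The function $G$ is convex and $G(1)=0$. Also $m\le w$ and $\langle1\rangle\le\langle m\rangle\le\pi\lambda n^3$. Jensen's inequality in (2) therefore gives
$$
\int G(\ell_r)\,d\mu\le\big\langle E_1((S_m-B)^+)^2\big\rangle
\le2\pi\lambda n^3s_0^{-2}e^{w\psi(s_0)-s_0B}.
$$
Take $B=(w\psi(s_0)+3\log n)/s_0$ and use (3).

*Proof of (13).* For $j\in J$, let $S^{(j)}=\sum_{i\in J,\,i\ge j}Z(x_i)$. Write (2) as $\ell=1-p+U$. Here $p$ is the probability of exposure given $(y,J)$, and $U$ is the contribution of the exposed positions. By (11), $U\le p_n\max_je^{S^{(j)}}$.

Given $(y,J)$, Jensen's inequality yields $E_0\log\ell\le0$. Hence
$$
K(n)=\int\ell\log\ell\,d\mu\le\int U\log(1+U)\,d\mu .
$$
The measure $U\mu$ is the intensity of the records of exposed visits. For a visit with $m$ exposed slots, $\mathbb Ee^{sS^{(j)}}\le e^{m\psi(s)}$, because $E_0e^{sZ}\le1\le E_1e^{sZ}$. Thus $\mathbb EU^s\le wp_n^se^{m\psi(s)}$. Now apply $\log(1+U)\le s^{-1}\log(1+U^s)$ and Jensen's inequality.

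*Proof of (14).* For every $W\ge0$ we have $\varphi(\ell)\ge\ell\log(1+W)-W$. With $b^2=n^2+\sigma^2$, choose
$$
W=\frac{n^2}{wb^2}\,e^{-\|y\|^2/2b^2}\sum_{j\in J}e^{S^{(j)}} .
$$
The active visits have intensity $\lambda$ in each of the $n$ slots, so $\int W\,d\mu=2\pi\lambda n^3/w$.

An exposed visit at $a$ has $\mathbb E\|y\|^2=\|a\|^2+2\sigma^2\le2b^2$. Keeping only the term of its first exposed slot gives $\mathbb E\log W\ge mD-H$. Therefore
$$
\mathbb E\log(1+W)\ge(mD-H)^+\ge D(m-\lceil H/D\rceil)^+ .
$$
The other visits contribute nonnegatively to $\int\ell\log(1+W)\,d\mu$. Summing over visits proves (14). ∎

**Lemma 9.** For large $L$,
$$
cL^{1/3}\le n_*\le C(1+\sigma)\sqrt L,\qquad
\min(\tau,n_*)\le C\big(L^{1/3}+\log(1+\sigma)\big).
$$
In particular, (1) implies $\min(\tau,n_*)+\log n_*=o(L)$.

*Proof.* The lower bound follows from (5). Let
$$
\kappa(p)=E_0\,\varphi\big(1+p(e^Z-1)\big),\qquad q_j(y)=\mathbb P(\|y+\sigma\xi\|<vj). \tag{15}
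$$
Pinsker's inequality gives $\kappa(p)\ge cp^2$. By (11),
$$
K(1)=\lambda\int\kappa(q_1(y))\,dy\ge c/(1+\sigma^2).
$$
Lemma 2 gives $K(n)\ge n^2K(1)$, which proves the upper bound on $n_*$.

Finally, let $n=\lceil A(L^{1/3}+\log(1+\sigma))\rceil$ for a large constant $A$. If $\tau<n$, there is nothing to prove. Otherwise $w=n$ and $\lceil H/D\rceil\le n/2$. Then (14) gives $K(n)\ge\pi\lambda v^2Dn^3/48-2\pi\lambda n^2\ge L$, so $n_*\le n$. ∎

## Appendix B: Proof of Theorem 3

Fix $\varepsilon\in(0,1/2)$. For each $n$, write $d=\lceil\varepsilon n\rceil$.

**Lower bound.** We use the change-of-measure method of [4], [5]. Let $n=\lfloor(1-2\varepsilon)n_*\rfloor$, and let $r_j=R_{t+j-1}\le j$ be the true profile. By Hoeffding's inequality, with probability $1-o(1)$ we have $r_j\le v(j+d)$ for all $j\le n$.

Eventually $n+d\le(1-\varepsilon)(n_*-1)$. For such a profile, Lemma 2 gives
$$
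K[r]\le K(n+d)\le(1-\varepsilon)^2K(n_*-1)<(1-\varepsilon)^2L .
$$
By (12) and Lemma 9, the variance of $\log\Lambda_r$ is $o(L^2)$. Chebyshev's inequality then gives $\mathbb P_r(\log\Lambda_r>(1-\varepsilon)L)=o(1)$, uniformly over these profiles.

Let $\mathrm{PFA}(T)\le\alpha$. Given $t=k$, the origin and the profile, $\Lambda_r$ is the likelihood ratio of all data up to slot $k+n-1$. Changing measure and averaging,
$$
\mathbb P(t\le T<t+n)\le o(1)+e^{(1-\varepsilon)L}\sum_{k\ge0}\rho(1-\rho)^k\,\mathbb P_\infty(k\le T<k+n).
$$
For each value of $T$, at most $n$ indices $k$ contribute, and each satisfies $k\ge T+1-n$. By (7), the sum is at most $n(1-\rho)^{-n}\rho\alpha$. The last term is therefore at most $\exp(\log n+2\rho n-\varepsilon L)$. This tends to zero by (8) and Lemma 9. Hence, uniformly in $T$,
$$
\mathrm{ADD}(T)\ge n\,\mathbb P(T\ge t+n)\ge n(1-\alpha-o(1)).
$$
Now let $\varepsilon\downarrow0$.

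**Upper bound.** Let $n\ge n':=\lceil(1+\varepsilon)n_*\rceil$. Condition on $t$ and $O$, and let $\Lambda$ be the likelihood ratio of the cone centered at $O$ in the slots $t+d,\dots,t+d+n-1$. By (6), $\log\Lambda\ge L+\log M$ implies $T_{\rm LA}<t+d+n$.

By Hoeffding's inequality, the true profile in this window dominates the cone except with probability at most $ne^{-cn}$. When it does, Lemma 2 allows us to bound the lower tail of $\log\Lambda$ under the law of the cone.

By Lemma 2, $K(n)\ge(1+\varepsilon)^2L$. Together with (1), this gives $K(n)-L-\log M\ge cK(n)$. Chebyshev's inequality and (12) yield
$$
\mathbb P(T_{\rm LA}-t\ge n+d)\le ne^{-cn}+C\,\frac{w+\log n}{K(n)} .
$$
By Lemma 9,
$$
w+\log n\le\frac n{n_*}\big(\min(\tau,n_*)+\log n_*+1\big)=\frac n{n_*}\,o(L).
$$
By Lemma 2, $K(n)\ge(n/4n_*)^3L$. Thus, uniformly in $n\ge n'$,
$$
\mathbb P(T_{\rm LA}-t\ge n+d)\le ne^{-cn}+o(1)\,(n_*/n)^2 .
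$$
Consecutive values of $n+\lceil\varepsilon n\rceil$ differ by at most two. Summing the tail probabilities gives
$$
\mathrm{ADD}(T_{\rm LA})\le n'+\lceil\varepsilon n'\rceil+o(n_*)=\big((1+\varepsilon)^2+o(1)\big)n_* .
$$
Let $\varepsilon\downarrow0$. Proposition 1 shows that $T_{\rm LA}$ satisfies the false alarm constraint. ∎

## Appendix C: Proof of Theorem 4

Put $\theta=1-\tau_c/\tau$, so that eventually $\theta\ge\theta_0$ for some $\theta_0>0$. Let $n_1=n_0\theta^{-1/3}$ and $\hat n=\tau_c+n_1$. By (1), $\hat n=o(L)$. It suffices to prove $n_*\sim\hat n$, since (8) then holds and Theorem 3 applies.

Fix $b>0$ and let $n=\lfloor b\hat n\rfloor$. Then $w\to\infty$, $\tau_c=O(w)$, and $c\le n/L^{1/3}\le C(1+\tau_c)$. Consequently
$$
\log(1+\sigma^2/n^2)=D\tau_c+o(w),\qquad
\log p_n=-D\tau_c+o(w),\qquad n^3=O(Lw^3). \tag{16}
$$

**The case $b>1$.** By (16), $\lceil H/D\rceil=\tau_c+o(w)$. Equations (4) and (14) give
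$$
K(n)\ge\frac L{n_1^3}(n-\tau_c)^3-o(n^3).
$$
Here $n-\tau_c\ge n_1+cn$ and $L/n_1^3\ge c$. So $K(n)\ge L+cn^3-o(n^3)\ge L$ eventually.

**The case $b<1$.** Choose $\varepsilon>0$ with $b(1+2\varepsilon)<1$. Let $k=\lfloor(\tau_c-\varepsilon w)^+\rfloor$ and $D_s=\psi(s)/s$. We claim that, for every sufficiently small fixed $s>0$,
$$
K(n)\le D_sV(n,k)+o(L). \tag{17}
$$

For $k=0$ this follows from (5). For $k\ge1$, we use (16), $\tau_c=O(w)$ and $D_s\downarrow D$ to obtain
$$
\log p_n+kD_s\le(D_s-D)\tau_c-\varepsilon Dw+o(w)\le-\varepsilon Dw/2 .
$$
Apply $\log(1+xy)\le(\log x)^++y$ in (13), with $x=e^{(m-k)\psi(s)}$ and $y=wp_n^se^{k\psi(s)}$. This gives
$$
K(n)\le D_sV(n,k)+s^{-1}\pi\lambda n^3w\,e^{-s\varepsilon Dw/2}.
$$
The last term is $o(L)$ by (16), which proves (17).

Since $k\ge\tau_c-\varepsilon w-1$, eventually
$$
1-k/\tau\le\theta(1+2\varepsilon/\theta_0),\qquad
n-k+1\le b(1+2\varepsilon)\hat n-\tau_c\le b(1+2\varepsilon)n_1 .
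$$
Substituting in (4) and (17),
$$
K(n)/L\le(D_s/D)(1+2\varepsilon/\theta_0)\,b^3(1+2\varepsilon)^3+o(1).
$$
The right side is eventually below one if $\varepsilon$, and then $s$, are small enough.

As $K$ is nondecreasing, the two cases give $n_*\sim\hat n$. The last assertion of the theorem follows from $D\tau_c=2\log(1+\sigma)+O(\log L)$. ∎

## Appendix D: Proof of Theorem 5

Condition (8) holds, so it suffices to find the exponent of $n_*$. Fix $x>0$, and let $n=\lceil L^x\rceil$ and $h=2(\beta-x)^+$. Then $p_n=L^{-h+o(1)}$. We show that
$$
\frac{\log K(n)}{\log L}\longrightarrow F(x):=3x+\inf_{s\in\mathcal S}\big(\eta\psi(s)-sh\big). \tag{18}
$$
The calculation is related to the large-deviation analysis of sparse mixtures in [13].

**Upper bound.** For $s\in\mathcal S\setminus\{0\}$, (13) gives $K(n)\le s^{-1}\pi\lambda n^3\tau p_n^se^{\tau\psi(s)}$. For $s=0$, use (5).

**Lower bound.** Keep the last $\lfloor n/2\rfloor$ slots, and reduce their radii to $u=vn/2$ by Lemma 2. Keep only the visits that lie entirely within these slots. Since $\tau=o(n)$, their spatial intensity is at least $\lambda n/4\tau$.

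For these visits, $\ell=1+q(y)(e^{S_\tau}-1)$, where $q(y)=\mathbb P(\|y+\sigma\xi\|<u)$. By (11), $q(y)\ge cp_n$ on a disk of area at least $cn^2/p_n$. Also $\varphi(1+a)\ge c\min(a,a^2)$ for $a\ge0$. For $z\ge D/2$ and $y$ in this disk, it follows that
$$
\varphi(\ell)\ge c\,p_ne^{S_\tau}\min(1,p_ne^z)\quad\text{on }\{S_\tau\ge z\}.
$$
Integrating,
$$
K(n)\ge c\,\frac{n^3}\tau\min(1,p_ne^z)\,P_1(S_\tau\ge z). \tag{19}
$$

Suppose first that $\eta>0$, so that $\tau\to\infty$. Let $\psi^*$ be the Legendre transform of $\psi$. Cramér's theorem [17, Thm. 2.2.3] gives, for every $a$ and $\delta>0$,
$$
\liminf_{\tau\to\infty}\tau^{-1}\log P_1\big(S_\tau>\tau(a-\delta)\big)\ge-\psi^*(a).
$$
Take $z=\tau(a-\delta)$ in (19), with $a\ge D$, and let $\delta\downarrow0$. The lower limit in (18) is then at least
$$
3x+\sup_a\min_{0\le s\le1}\big[s(\eta a-h)-\eta\psi^*(a)\big].
$$
The supremum may be taken over the whole interval on which $\psi^*$ is finite, because $a=D$ does at least as well as any $a<D$.

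The bracket is linear in $s$ on a compact interval, and it is concave and upper semicontinuous in $a$. Sion's minimax theorem [18] therefore allows the two operations to be exchanged. Since $\psi$ is convex and lower semicontinuous, $\sup_a(sa-\psi^*(a))=\psi(s)$. The result is $F(x)$.

Suppose now that $\eta=0$. Then
$$
P_1(S_\tau\ge z)\ge P_1(Z\ge z)\,P_1(Z\ge0)^{\tau-1}=P_1(Z\ge z)\,L^{-o(1)} .
$$
In (19), the choice $z=D/2$ gives the exponent $3x-h$. If $h>0$ and $\bar s<1$, the choice $z=h\log L$ gives $3x-h\bar s$. Since $\sup\mathcal S=\min(1,\bar s)$, this proves (18).

**Inversion.** We may replace $h$ by $2(\beta-x)$ in $F$, because for $x\ge\beta$ both infima are zero. Let $\mathcal E_s$ be the ratio in (9). Then
$$
F(x)-1=\inf_{s\in\mathcal S}(3+2s)(x-\mathcal E_s).
$$
This is positive for $x>\mathcal E(\beta,\eta)$ and negative for $x<\mathcal E(\beta,\eta)$, which proves (9).

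Finally, $\mathcal E_0=1/3$. For $s>0$, the inequality $\mathcal E_s\le1/3$ is equivalent to $\eta\psi(s)/s\ge2\beta-2/3$. The last assertion follows from $\inf_{s>0}\psi(s)/s=D$. ∎

## Appendix E: Proof of Proposition 6

For $\tau=1$, in the notation of (15),
$$
K(n)=\lambda\sum_{j=1}^n\int\kappa(q_j(y))\,dy,\qquad \int q_j(y)\,dy=\pi v^2j^2 .
$$
The function $\kappa$ is strictly convex, with $\kappa(0)=0$ and $\kappa(1)=D$. It is continuous at $1$, by convexity and Fatou's lemma.

**Part 1.** Let $\sigma=o(L^{1/3})$, and let $n$ be of order $L^{1/3}$. For fixed $\varepsilon>0$, we have $q_j(y)\to1$ uniformly over $j\ge\varepsilon n$ and $\|y\|\le(1-\varepsilon)vj$. Together with (5), this gives $K(n)\sim DV(n,0)$. Hence $n_*\sim n_0$, and Theorem 3 applies.

Conversely, let $\sigma\ge\delta L^{1/3}$ along a subsequence, for some $\delta>0$. The FC can add noise to the reports, so $\mathrm{ADD}^*$ is nondecreasing in $\sigma$. We may therefore take $\sigma=\delta L^{1/3}$, for which (8) holds.

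For $j\le2n_0$,
$$
q_j(y)\le\bar p:=\mathbb P(\|\sigma\xi\|<2vn_0),
$$
and $\bar p$ is a constant in $(0,1)$. By strict convexity, $\kappa(q_j)\le D'q_j$ with $D'=\kappa(\bar p)/\bar p<D$. Thus $K(n)\le D'V(n,0)$ for $n\le2n_0$. It follows that $\liminf n_*/n_0>1$ along the subsequence, and Theorem 3 completes the proof.

**Part 2.** Let $n$ be of order $(\sigma^2L)^{1/5}$, so that $n=o(\sigma)$. By (11), $q_j(y)\to0$ uniformly in $y$ and $j\le n$. Since $\varphi(1+a)\le a^2$, dominated convergence gives $\kappa(p)\sim\chi^2p^2/2$ as $p\to0$. Also, uniformly in $j\le n$,
$$
\int q_j(y)^2dy=\iint_{\|a\|,\|a'\|<vj}\frac{e^{-\|a-a'\|^2/4\sigma^2}}{4\pi\sigma^2}\,da\,da'\sim\frac{\pi v^4j^4}{4\sigma^2}.
$$
Therefore $K(n)\sim\pi\lambda v^4\chi^2n^5/(40\sigma^2)$. Solve for $n_*$ and apply Theorem 3. ∎

## Appendix F: Proof of Proposition 7

Let $s_1=\min(s_0,1/2)$. By convexity of the log moment generating functions, there are $c_0,c_1>0$ such that
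$$
E_0e^{sZ}\le e^{-c_0s},\qquad E_1e^{sZ}\le e^{c_1s},\qquad 0\le s\le s_1 .
$$
Choose $\delta\in(0,1)$ so small that $g(u)=(1-\delta)e^{-c_0u}+\delta e^{c_1u}$ satisfies $g(s_1)<1$. Since $g$ is convex and $g(0)=1$, there is $c_2>0$ with $g(u)\le1-c_2u$ on $[0,s_1]$.

Let $N=\lfloor\sqrt\delta\,\sigma\rfloor$. Condition on $t$ and $O$, and fix $n$ with $t\le n<t+N$. Given the reports and activity intervals, the visits are independent. By (11), each has been exposed by slot $n$ with probability at most $\delta$.

Fix a candidate origin and a candidate start $k\le n$, and let $j=n-k+1$. Let $Y$ be the log-likelihood ratio that the RP procedure computes for this candidate. A visit contributes $q\le j$ values of $Z$ to $Y$, where $q$ is determined by its report and activity interval. The expected sum of $q$ over all visits is $\pi\lambda\sum_{i\le j}i^2\ge\pi\lambda j^3/3$.

Take $s=s_1/j$. The conditional moment generating function of one visit's contribution, at $s$, is at most $g(sq)\le1-c_2sq$. The Poisson product formula [15] gives
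$$
\mathbb Ee^{sY}\le\exp(-2c_3sj^3),\qquad c_3=c_2\pi\lambda/6 .
$$
By Markov's inequality,
$$
\mathbb P\big(Y\ge L/2-c_3j^3\big)\le\exp\Big[-s_1\Big(\frac L{2j}+c_3j^2\Big)\Big].
$$

Since $L/2j+c_3j^2/2\ge cL^{2/3}$, the sum of these bounds over $j\ge1$ is at most $Ce^{-cL^{2/3}}$. Take a union bound over the $M$ origins and the $N$ values of $n$. As $\log(M\sigma)=o(L^{2/3})$, with probability $1-o(1)$ none of these events occurs.

In that case, throughout $t\le n<t+N$, the statistic of the RP procedure is at most
$$
\rho e^{L/2}\sum_{j\ge1}2^je^{-c_3j^3}=\frac{Ce^{-L/2}}\alpha<\frac{1-\alpha}\alpha .
$$
Thus $\mathbb P(t\le T_{\rm RP}<t+N)=o(1)$. Since $\mathbb P(T_{\rm RP}<t)\le\alpha$, we obtain $\mathrm{ADD}(T_{\rm RP})\ge(1-o(1))N$. ∎
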